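# The Feedback Sum-Capacity of the Three-User MIMO Gaussian MAC Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no algorithm computes to arbitrary accuracy the sum-capacity of the memoryless three-user multi-antenna Gaussian multi-access channel (MAC) with perfect feedback, when the numbers of antennas are part of the input. Nor can an algorithm list upper bounds that converge to this sum-capacity on every channel. The same holds when each transmitter has two real antennas and the number of transmitters is part of the input.

Both results also hold for the linear-feedback sum-capacity of the MAC and, by duality, for that of the Gaussian broadcast channel (BC). The multi-letter formulas of Belhadj Amor, Steinberg, and Wigger therefore have no computable single-letter form in general, already for three users.

The proof rests on a new converse for arbitrary feedback codes over weakly coupled channels. With it, we show that the feedback capacity of certain channels detects whether a graph has a quantum 3-coloring. Uncomputability then follows from the theorem MIP\*=RE.

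## I. Introduction

The feedback capacity of the Gaussian MAC is known in a few cases. Ozarow [2] solved the two-user scalar channel. Jafar and Goldsmith [3] solved the two-user channel with either single-antenna transmitters or a single-antenna receiver. For the symmetric scalar channel with any number of users, Kramer's scheme [4] is sum-rate optimal among linear-feedback schemes [5] and among all schemes [6]. In each case the answer is a computable formula, and a linear-feedback scheme attains it.

Belhadj Amor, Steinberg, and Wigger [1] studied general multi-input multi-output (MIMO) channels. They gave multi-letter expressions for the linear-feedback capacity regions of the MAC and the BC, and showed that the two regions coincide. Any computable formula for one channel thus yields one for the other. This leaves two questions. Can their multi-letter expressions be evaluated in general? And what is the feedback capacity of the general Gaussian MAC?

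We show that neither question has a computable answer, already for three users. The channels in the proof have nonsingular noise and a fixed power per antenna. They are arbitrarily small perturbations of independent parallel channels.

The mechanism is as follows. A transmitter can process its past noise with any of a large family of matrix all-pass filters and still achieve its single-user capacity. When the channels are weakly coupled, the sum-rate depends on how these filters fit together. The filters need not commute, and optimizing them is as hard as optimizing entangled strategies for nonlocal games. The main technical step is to extract such filters from an arbitrary nonlinear code, with errors that do not depend on the blocklength.

Uncomputability is known for channels with memory [7] and for network coding [8]. The closest earlier connection with games is due to Leditzky *et al.* [9], who built discrete MACs from nonlocal games and obtained undecidability for transmitters that share entanglement. Our channels are Gaussian and our transmitters are classical. Noncommutativity enters only through coding over time.

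The number of receive antennas in our MACs is unbounded. We do not settle the two-user MIMO MAC or the MAC with one receive antenna. Our statement about the BC concerns linear-feedback schemes only.

Section II contains preliminaries, and Section III describes the channels. Section IV states the main results and the three propositions behind them. Section V treats individual power constraints, and Section VI contains the proofs.

## II. Notation and Preliminaries

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For $z\in\mathbb C$, let $[z]$ be the real $2\times2$ matrix of multiplication by $z$, and let $J=[i]$.

A matrix acting on $n$ channel uses is viewed as an $n\times n$ array of blocks indexed by time. A matrix $G$ acting on one channel use is identified with $I_n\otimes G$. For a random block matrix $A$, put
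$$\operatorname{av}(A)=\frac1n\sum_{t=1}^n\mathbb E A_{tt},\qquad \tau(A)=\frac1n\mathbb E\operatorname{tr}A,\qquad \|A\|_2^2=\tau(A^TA).$$
Let $\|A\|_1$ be $1/n$ times the expected sum of the singular values of $A$. Then $\|AB\|_1\le\|A\|_2\|B\|_2$.

**Note 1.** For $0<\rho<1$, let $\phi_\rho(z)=(\rho-z)/(1-\rho z)$. The identity
$$\|(\rho I-A)F\|^2-\|(I-\rho A)F\|^2=(1-\rho^2)\big(\|AF\|^2-\|F\|^2\big)\tag{1}$$
shows that $\phi_\rho$ maps contractions to contractions. Throughout, $r=1/\sqrt3$ and $\phi=\phi_r$. We have
$$\phi(z)=\sum_{l\ge0}h_lz^l=\alpha(z^2)+z\beta(z^2),$$
where $h_0=r$, $h_l=-(1-r^2)r^{l-1}$ for $l\ge1$, and
$$\alpha(z)=r-\frac{r(1-r^2)z}{1-r^2z},\qquad \beta(z)=-\frac{1-r^2}{1-r^2z}.$$
Summing geometric series gives
$$\sum_{l\text{ even}}h_l^2=\sum_{l\text{ odd}}h_l^2=\frac12,\qquad
f_*:=\sum_{l\ge0}(-1)^lh_lh_{2l}=r^2-\frac{r(1-r^2)^2}{1+r^3}>0.\tag{2}$$

A real-valued function is *upper semicomputable* if some algorithm, given the argument, lists rational numbers whose infimum is the value. Every function that can be computed to arbitrary accuracy is upper semicomputable.

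A *measurement* is a triple of mutually orthogonal projections that sum to the identity. Given a finite graph $\mathcal G$, assign to each vertex $v$ a measurement $(p_{v,c})_{c\in\mathbb Z_3}$ on $\mathbb C^D$. The *defect* of the assignment is
$$\frac1D\sum_{\text{edges }vv'}\ \sum_{c}\operatorname{tr}(p_{v,c}p_{v',c}).$$
An assignment with defect zero is a *quantum 3-coloring*. Let $\operatorname{def}(\mathcal G)$ be the infimum of the defect over all $D$ and all assignments.

**Fact 1** ([10], [11]; see also [12]). *There is an algorithm that maps each Turing machine to a graph $\mathcal G$ with the following properties. If the machine halts, then $\mathcal G$ has a quantum 3-coloring. Otherwise, $\operatorname{def}(\mathcal G)>0$.*

Indeed, [10] produces a synchronous game that has a perfect finite-dimensional strategy if the machine halts, and value at most $1/2$ otherwise. The reduction in [11] turns a synchronous game into a 3-coloring game. It preserves the existence of perfect finite-dimensional strategies, and of perfect limits of finite-dimensional strategies.

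## III. MIMO Gaussian MAC with Feedback

### A. Setup

Transmitter $j\in\{1,\dots,K\}$ has $d_j$ real antennas and a uniform message $M_j$. The messages are independent. At time $t$, Transmitter $j$ sends $X_{j,t}=x_{j,t}(M_j,Y^{t-1})$. The receiver observes
$$Y_t=X_t+Z_t\in\mathbb R^m,\qquad m=\sum_jd_j,\tag{3}$$
where $X_t$ stacks the $K$ inputs. The noises $Z_t$ are i.i.d. $\mathcal N(0,N)$, with $N$ positive definite. Multiplying the output by $N^{-1/2}$ gives the white-noise model of [1], whose channel matrices are the block columns of $N^{-1/2}$.

The power constraint is $\frac1n\sum_t\mathbb E\|X_t\|^2\le P$. The sum-capacity under vanishing average error probability is denoted by $C^{\rm fb}$. As the input of an algorithm, a channel is specified by the $d_j$ and by rational $N$ and $P$.

### B. Linear-feedback schemes

A scheme is a *linear-feedback scheme* if each $X_{j,t}$ is the sum of a function of $M_j$ and a linear function of $Y^{t-1}$. The largest sum-rate of such schemes is denoted by $C^{\rm lin}$.

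### C. Previous results

By [1, Props. 2 and 7], $C^{\rm lin}$ is a supremum over a subblock length $\eta$. For each $\eta$, a linear inner code turns $\eta$ channel uses into one use of a Gaussian MAC without feedback.

By [1, Thm. 3], $C^{\rm lin}$ equals the linear-feedback sum-capacity of the dual BC. This BC has transposed channel matrices, independent white noises, and the same power $P$.

## IV. Main Results

### A. Uncomputability

**Theorem 1.** *Consider either of the following classes of channels (3):*

- *(a) three transmitters, with arbitrary numbers of antennas;*
- *(b) arbitrarily many transmitters, with two real antennas each.*

*No function $F$ that satisfies $C^{\rm lin}\le F\le C^{\rm fb}$ on the class is upper semicomputable. In particular, neither $C^{\rm fb}$ nor $C^{\rm lin}$ can be computed to arbitrary accuracy.*

*This remains true if the class is restricted to $P=2m$ and $\|N-I\|_{\rm op}\le\epsilon_0$, for any fixed $\epsilon_0>0$.*

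*Proof.* The theorem is derived from Propositions 1–3 in Section VI-E. ∎

**Corollary 1.** *The linear-feedback sum-capacity of the MIMO Gaussian BC with independent white noises and real algebraic channel matrices is not upper semicomputable. This holds for three receivers with arbitrarily many antennas, and for arbitrarily many two-antenna receivers.*

*Proof.* Combine Theorem 1 with [1, Thm. 3]. ∎

**Corollary 2.** *The following hold on each class in Theorem 1.*

1. *For every algorithm that lists valid upper bounds on $C^{\rm fb}$, there is a channel on which their infimum exceeds $C^{\rm fb}$. The same is true for $C^{\rm lin}$.*
2. *No computable function of the channel and the accuracy bounds the subblock length needed to approximate $C^{\rm lin}$.*

*Proof.* The first statement restates Theorem 1. For the second, the best sum-rate at a fixed subblock length is a computable maximum over a compact finite-dimensional set. A computable bound on the length would therefore make $C^{\rm lin}$ computable. ∎

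In particular, no computable refinement of the cut-set or dependence-balance bounds is tight on all these channels.

### B. Weakly coupled channels

A *coupling* is a real symmetric matrix $G=(G_{jk})$ with $\|G\|_{\rm op}\le1$ and $G_{jj}=0$ for every transmitter $j$. From now on,
$$N=I+\epsilon G,\qquad P=2m,\qquad 0<\epsilon\le\tfrac14 .$$
Full cooperation of the transmitters would give the sum-rate
$$\bar C=\frac m2\log3-\frac12\log\det N\ \ge\ \frac m2\log 3 .$$
We bound the loss relative to $\bar C$ to order $\epsilon^2$.

**Proposition 1.** *There is an absolute integer constant $c_0$ with the following property. Let $T_j$ be real, strictly block lower-triangular contractions of size $\eta d_j$, and let $U=\bigoplus_j\phi(T_j)$. Then*
$$C^{\rm lin}\ge\bar C-\frac{\epsilon^2}{4\eta}\sum_{t=1}^\eta\big\|(UGU^T)_{tt}\big\|^2-c_0m\epsilon^3 .$$

*Proof.* See Section VI-A. ∎

The converse involves random analogues of the matrices $\phi(T_j)$. Given a filtration $(\mathcal F_t)$, call a random matrix *predictable* if it is block lower-triangular and its $t$-th block row is $\mathcal F_{t-1}$-measurable.

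**Definition 1.** A *response system* consists of a blocklength $n$, a filtration, and real random matrices $U_j,R_j$ of size $nd_j$, such that:

- **(R1)** $U_j$ is predictable, and its diagonal blocks are contractions.
- **(R2)** $R_j\succeq U_j^TU_j$, and $\tau(F^TR_jF)=\tau(F^TF)$ for every predictable $F$.
- **(R3)** $\tau(R_jHR_kH^T)=\|H\|^2$ for $j\ne k$ and every constant $d_j\times d_k$ matrix $H$.

A sequence of response systems is *admissible* if $\frac1n\sum_t\mathbb E\|(U_j)_{tt}-rI\|^2\to0$ for all $j$. Let $\mathcal Q$ be the set of all families of linear maps of the form
$$\Phi_{jk}(H)=\lim\operatorname{av}(U_jHU_k^T),\qquad j<k,$$
where the limit is along an admissible sequence.

Properties (R2) and (R3) imply, for predictable $F$ and $j\neq k$,
$$\|U_jF\|_2\le\|F\|_2,\qquad \|U_jHU_k^T\|_2\le\|H\|.\tag{4}$$
Thus $\mathcal Q$ is bounded. It is closed by a diagonal argument, and it is nonempty because $U_j=rI$, $R_j=I$ is allowed. Define
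$$\Delta(G)=\frac12\min_{\Phi\in\mathcal Q}\sum_{j<k}\|\Phi_{jk}(G_{jk})\|^2 .$$

**Proposition 2.** *For every coupling $G$,*
$$\liminf_{\epsilon\downarrow0}\frac{\bar C-C^{\rm fb}}{\epsilon^2}\ge\Delta(G).$$

*Proof.* See Section VI-B. ∎

### C. Three-user channels built from graphs

Fix a graph $\mathcal G$. A *label* is a pair $a=(v,c)$ of a vertex and a color. Two distinct labels are *exclusive* if they have the same vertex, or if they have adjacent vertices and the same color.

The set $\mathcal X$ of *variables* contains a reference $o$ and two elements $a,a'$ for each label $a$. Let $\zeta=-((3+4i)/5)^2$. We *test* the following ordered pairs of variables, and attach a triple to each.

| Tested pair $(x,y)$ | Triple $(\zeta_1,\zeta_2,\zeta_3)$ |
|---|---|
| $(a,o)$ | $(1,1,-1)$ |
| $(a',o)$ | $(1,1,\zeta)$ |
| $(a',a)$ | $(1,1,-\zeta)$ |
| $(a,b)$ exclusive, in one fixed order | $(1,-1,-1)$ |

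Let $\gamma_{xy}$ be the mean of the triple. Write $\zeta_l=-z_l^2$, where $z_l=z_l(x,y)$ has modulus one and rational real and imaginary parts.

The set of *nodes* is $\{0\}\cup(\mathcal X\times\{1,2,3\})$. Each of the three transmitters has two antennas per node. We define four matrices by their $2\times2$ blocks, indexed by nodes. Unlisted blocks are zero.

- $\Lambda$ is block diagonal, with blocks $\lambda_\mu I$ for distinct positive integers $\lambda_\mu$.
- $\Gamma_1$ has, for each $x$, the blocks $I$, $I$, $J$ at the positions $((x,1),(x,2))$, $((x,2),(x,3))$, $((x,3),(x,1))$, respectively.
- $\Gamma_2$ has, for each $x$, the block $I$ at the positions $((x,1),0)$ and $((x,2),0)$.
- $\Gamma_3$ has, for each tested pair and each $l$, the block $[z_l(x,y)]$ at the position $((x,l),(y,l))$.

For positive integers $w=(w_0,w_1,w_2)$, define the coupling $G_w$ by
$$G_{13}=\frac{w_0}\sigma I,\qquad G_{23}=\frac{w_0}\sigma\Lambda,\qquad G_{12}=\frac1\sigma(w_1\Gamma_1+w_2\Gamma_2+\Gamma_3).$$
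Here $\sigma$ is the sum of the absolute values of the entries before scaling. Finally, put
$$E_2^*=4f_*^2|\mathcal X|,\qquad E_3^*=\frac32\sum_{(x,y)\text{ tested}}(1-|\gamma_{xy}|^2),\qquad \Delta_w=\frac{w_2^2E_2^*+E_3^*}{2\sigma^2}.$$
The rational matrix $G_w$ and the number $\Delta_w$ are computable from $\mathcal G$ and $w$.

**Proposition 3.**

1. *If $\mathcal G$ has a quantum 3-coloring, then for every $w$ and every $\epsilon\le1/4$, the channel with coupling $G_w$ satisfies*
$$C^{\rm lin}\ge\bar C-\Delta_w\epsilon^2-c_0m\epsilon^3 .$$
*This holds even if each transmitter is split into separate two-antenna transmitters, one per node.*
2. *If $\operatorname{def}(\mathcal G)>0$, then $\Delta(G_w)>\Delta_w$ for some $w$.*

*Proof.* See Section VI-D. ∎

## V. Extension: Individual Power Constraints

**Corollary 3.** *On classes (a) and (b), the feedback sum-capacity under rational individual power constraints $P_1,\dots,P_K$ is not upper semicomputable.*

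*Proof.* For rational $h>0$, let $F_h$ be the largest such sum-capacity over the finitely many tuples of multiples of $h$ with $\sum_jP_j\le P+Kh$. Rounding up the powers used by a code gives the first inequality below, and time-sharing with silence gives the last:
$$C^{\rm fb}(P)\le F_h\le C^{\rm fb}(P+Kh)\le(1+Kh/P)\,C^{\rm fb}(P).$$
Hence $C^{\rm fb}=\inf_hF_h$. If the corollary were false, $C^{\rm fb}$ would be upper semicomputable. ∎

## VI. Proofs

### A. Proof of Proposition 1

Each transmitter uses a scheme of the form of Cover and Pombra [13], with a matrix version of the Schalkwijk–Kailath all-pass filter (see [14]). We then subtract the predictable part of the output.

For $0<\rho\le r$, let $U_j(\rho)=\phi_\rho(T_j)$. This is a contraction with diagonal blocks $\rho I$. Transmitter $j$ learns its own past noise $Z_j=Y_j-X_j$ from the feedback. Over a subblock, it can therefore send
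$$X_j=\big(\rho^{-1}U_j(\rho)-I\big)Z_j+\Xi_j .$$
The independent vectors $\Xi_j$ are symbols of Gaussian outer codes, with covariances $\rho^{-2}(I-U_j(\rho)U_j(\rho)^T)$. The output covariance is
$$\rho^{-2}\big(I+\epsilon F(\rho)\big),\qquad F(\rho)=U(\rho)GU(\rho)^T .$$
Here $\|F(\rho)\|_{\rm op}\le1$ and $\operatorname{tr}F(\rho)_{tt}=0$.

Now let every transmitter subtract its part of the linear predictor of $Y_t$ from the earlier outputs in the subblock. The new outputs are the innovations of the old ones. The two sequences determine each other linearly and causally, so this is again a linear-feedback scheme, with the same mutual information.

By the Schur complement formula, the new output at time $t$ has covariance $\rho^{-2}\Sigma_t$, where
$$0\preceq I+\epsilon F(\rho)_{tt}-\Sigma_t\preceq2\epsilon^2I .$$
The input power at that time is $\rho^{-2}\operatorname{tr}\Sigma_t-m$. By continuity, the average power equals $2m$ for some $\rho^2\in[(1-2\epsilon^2)/3,\,1/3]$.

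For this $\rho$, write $\rho^{-2}\Sigma_t=3(I+B_t)$. Then $\sum_t\operatorname{tr}B_t=0$. Moreover, $\|B_t-\epsilon F(r)_{tt}\|_{\rm op}=O(\epsilon^2)$, because $\phi_\rho(T)$ is Lipschitz in $\rho\le r$, uniformly over contractions $T$. The outer codes achieve the sum-rate
$$\bar C+\frac1{2\eta}\sum_t\log\det(I+B_t)=\bar C-\frac{\epsilon^2}{4\eta}\sum_t\|F(r)_{tt}\|^2+O(m\epsilon^3).$$
All implied constants are absolute. ∎

### B. Proof of Proposition 2

We may assume that the lower limit is a finite number $\Delta$. By Fano's inequality, there are a sequence $\epsilon\to0$ and codes of blocklengths $n=n(\epsilon)$ such that
$$I(M;Y^n)\ge n\big(\bar C-\Delta\epsilon^2-o(\epsilon^2)\big),\tag{5}$$
where $M=(M_1,\dots,M_K)$. Put
$$\delta=\sqrt\epsilon,\qquad L=\log(1/\epsilon).$$
No implied constant below depends on $n$. An omitted time index is uniform on $\{1,\dots,n\}$ and independent of everything else. We write $|X|=(\mathbb E\|X\|^2)^{1/2}$, and $M_{-k}$ for all messages except $M_k$.

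The aim is to construct an admissible sequence that satisfies
$$\mathbb E[Y_jY_k^T]=3\epsilon\operatorname{av}(U_jG_{jk}U_k^T)+o(\epsilon),\qquad j\ne k.\tag{6}$$

**Step 1: Consequences of near-optimality.** By (5) and the power constraint, the relative entropy of the time-averaged output $Y$ from $\mathcal N(0,3I)$ is at most $\Delta\epsilon^2+o(\epsilon^2)$. With $K_Y=\mathbb E[YY^T]$, this relative entropy is at least $\frac12[\operatorname{tr}(K_Y/3-I)-\log\det(K_Y/3)]$. Hence
$$\|K_Y/3-I\|^2\le4\Delta\epsilon^2+o(\epsilon^2).\tag{7}$$
Along a subsequence, (6) and (7) give $\Delta\ge\Delta(G)$. It therefore suffices to prove (6).

The Donsker–Varadhan inequality, applied to $(\|Y\|-L/2)_+^2/12$, gives $\mathbb E(\|Y\|-L/2)_+^2=O(\epsilon^2)$. Consequently,
$$\mathbb E(\|S\|-L)_+^2=O(\epsilon^2)\tag{8}$$
whenever $S$ differs from a subvector of $Y$ by a centered Gaussian vector of bounded covariance. That vector need not be independent of $Y$.

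Let $\hat X_{k,t}=\mathbb E[X_{k,t}\mid M_{-k},Y^{t-1}]$. Since $(N^{-1})_{kk}\preceq(1+2\epsilon^2)I$, the Gaussian entropy bound and concavity give
$$I(M;Y^n)\le\sum_kI(M_k;Y^n\mid M_{-k})\le\frac{nm}2\log\Big(1+(1+2\epsilon^2)\Big(2-\frac1m\sum_k|\hat X_k|^2\Big)\Big).$$
Comparison with (5) yields
$$|\hat X_k|=O(\epsilon).\tag{9}$$

**Step 2: An enhanced receiver.** We split the noise, in the spirit of the parallel channels of Hekstra and Willems [15]. Write $Z_t=Z_t'+Z_t''$, with independent Gaussian parts of covariances $(1-\delta)I$ and $\delta I+\epsilon G$. Put
$$V_t=X_t+Z_t',\qquad \mathcal F_t=\sigma(V^t,Y^t).$$
The likelihood of $(V^t,Y^t)$ factors over the messages. The messages are thus independent given $\mathcal F_t$. The posterior of $M_j$ is
$$\pi_{j,t}(m_j)\ \propto\ \prod_{t'\le t}g\big(V_{j,t'}-x_{j,t'}(m_j,Y^{t'-1})\big),\tag{10}$$
where $g$ is the density of $Z'_{j,t}$. Define
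$$s_{j,t}=\mathbb E[X_{j,t}\mid\mathcal F_{t-1}],\qquad \Sigma_{j,t}=\operatorname{Cov}(V_{j,t}\mid\mathcal F_{t-1})\succeq(1-\delta)I .$$
Both are functions of $(V_j^{t-1},Y^{t-1})$.

From (5) and $I(M;Y^n)\le I(M;V^n,Y^n)$, we get $\sum_j\mathbb E\log\det(\Sigma_j/3)\ge-O(\delta)$. The power constraint gives $\sum_j\mathbb E\operatorname{tr}(\Sigma_j/3-I)\le-\frac13\sum_j|s_j|^2$. Subtracting, and using $x-1-\log x\ge(\sqrt x-1)^2$, we obtain
$$|s_j|^2=O(\delta),\qquad \mathbb E\|\Sigma_j^{1/2}-\sqrt3I\|^2=O(\delta).\tag{11}$$

**Step 3: The response system.** Let $b_{j,t}$ be the Jacobian of $V_{j,t}-s_{j,t}$ with respect to $V_j^n$, with $Y^n$ held fixed. Let $U_j$ have the block rows
$$u_{j,t}=\sqrt{1-\delta}\;\Sigma_{j,t}^{-1/2}\,b_{j,t}.$$
Its diagonal blocks are $\sqrt{1-\delta}\,\Sigma_{j,t}^{-1/2}$. So (R1) holds, and these blocks converge to $rI$ by (11).

Let $\nu_j$ be the whole sequence $(Z'_{j,t})_{t\le n}$ divided by $\sqrt{1-\delta}$. Differentiating (10) gives, for $t'<t$,
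$$\frac{\partial s_{j,t}}{\partial V_{j,t'}}=\frac{\operatorname{Cov}(X_{j,t},X_{j,t'}\mid\mathcal F_{t-1})}{1-\delta}.$$
It follows that
$$u_{j,t}=\mathbb E\big[\Sigma_{j,t}^{-1/2}(V_{j,t}-s_{j,t})\,\nu_j^T\,\big|\,\mathcal F_{t-1}\big].$$
The vector $\Sigma_{j,t}^{-1/2}(V_{j,t}-s_{j,t})$ is $\mathcal F_t$-measurable, and it is centered and white given $\mathcal F_{t-1}$. By Bessel's inequality,
$$B_{j,t}:=\operatorname{Cov}\big(\mathbb E[\nu_j\mid\mathcal F_t]\,\big|\,\mathcal F_{t-1}\big)\succeq u_{j,t}^Tu_{j,t}.$$
By the law of total covariance,
$$S_{j,t}=\operatorname{Cov}(\nu_j\mid\mathcal F_t)+\sum_{t'\le t}B_{j,t'}$$
is a positive semidefinite martingale with $S_{j,0}=I$. Set $R_j=S_{j,n}$. Then $R_j\succeq U_j^TU_j$.

The matrix $S_{j,t}$ agrees with $I$ outside its leading $t\times t$ blocks. Let $F$ be predictable, with block rows $F_t$, and let $F^{(t)}$ be $F$ with all block rows after the $t$-th set to zero. Then
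$$\mathbb E\operatorname{tr}\big(F^{(t)T}S_{j,t}F^{(t)}\big)=\mathbb E\operatorname{tr}\big(F^{(t-1)T}S_{j,t-1}F^{(t-1)}\big)+\mathbb E\|F_t\|^2 .$$
Iterating proves (R2).

Given $\mathcal F_{t-1}$, the matrix $S_{j,t}$ depends only on $V_{j,t}$. These outputs are conditionally independent across transmitters. So $\operatorname{tr}(S_{j,t}HS_{k,t}H^T)$ is a nonnegative martingale for $j\ne k$, which proves (R3).

**Step 4: A local approximation of $s_j$.** Let $\mathcal A$ be the $\sigma$-field generated by $M$, $Z^n$, and the time index. Gaussian regression gives
$$Z_t'=(1-\delta)N^{-1}Z_t+\xi_t,$$
where the $\xi_t$ are i.i.d. Gaussian and independent of $\mathcal A$. Their covariance $\Omega=(1-\delta)I-(1-\delta)^2N^{-1}$ satisfies
$$\Omega_{jj}=\delta I+o(\delta),\qquad \Omega_{jk}=\epsilon G_{jk}+o(\epsilon)\quad(j\ne k).\tag{12}$$

Fix $j$, and define
$$\tilde V_t=X_{j,t}+(NZ_t')_j=V_{j,t}+\epsilon(GZ_t')_j .$$
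Since $G_{jj}=0$, the added noise is independent of $Z'_{j,t}$. We also have
$$\tilde V_t=\delta X_{j,t}+(1-\delta)Y_{j,t}+(N\xi_t)_j.\tag{13}$$

Let $\tilde g$ be the density of $(NZ'_t)_j$. Define $\tilde\pi_t$ by (10), with $(\tilde g,\tilde V)$ in place of $(g,V_j)$. Put
$$\tilde p_t(v)=\sum_{m_j}\tilde\pi_{t-1}(m_j)\,\tilde g\big(v-x_{j,t}(m_j,Y^{t-1})\big).$$
Let $p_t$ and $q_t$ be the true conditional densities of $V_{j,t}$ and $\tilde V_t$ given $(\mathcal F_{t-1},M_{-j})$.

The distribution $\tilde\pi_n$ is determined by $(\mathcal F_n,M_{-j})$, and given these data the true posterior of $M_j$ is $\pi_{j,n}$. With $h$ denoting differential entropy, we therefore have
$$0\le\mathbb E\log\frac{\pi_{j,n}(M_j)}{\tilde\pi_n(M_j)}
=n\big(h(\tilde g)-h(g)\big)+\sum_t\mathbb E\big[h(p_t)-h(q_t)-\mathrm{KL}(q_t\|\tilde p_t)\big].$$
Here $h(\tilde g)-h(g)=O(\epsilon^2)$. Also $h(p_t)\le h(q_t)$, because $q_t$ arises from $p_t$ by adding independent noise. The time average of $\mathbb E\,\mathrm{KL}(q_t\|\tilde p_t)$ is thus $O(\epsilon^2)$.

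Let $\chi$ be the projection onto the ball of radius $L$, and let $\tilde s_t=\int\chi(v)\tilde p_t(v)\,dv$. The mean of $q_t$ is $s_{j,t}$. Pinsker's inequality, (8), and (11) give
$$|s_j-\tilde s|=O(\epsilon L),\qquad |\tilde s|^2=O(\delta).\tag{14}$$

Call a variable *local* if it is a function of $(t,M_j,Y^{t-1})$. By (13), both
$$\ell=\mathbb E[\tilde s\mid\mathcal A]\qquad\text{and}\qquad \psi=\mathbf 1\big\{\mathbb E[\|\tilde s\|^2\mid\mathcal A]\le L^5\delta\big\}$$
are local. By Markov's inequality, $\Pr(\psi=0)=O(L^{-5})$. For $k\ne j$ and any local weight $\psi'\in[0,1]$, (9) gives
$$\mathbb E[\psi'\tilde sX_k^T]=\mathbb E[\psi'\ell X_k^T]=\mathbb E[\psi'\ell\hat X_k^T]=O(\epsilon\sqrt\delta).\tag{15}$$

**Step 5: Proof of (6).** A bar denotes conditional expectation given $\mathcal A$. By conditional independence of the messages, $\mathbb E[X_jX_k^T]=\mathbb E[s_jX_k^T]$.

By (8), $|(1-\psi)X_k|=O(L^{-3/2})$. Together with (14) and (15), this gives $\mathbb E[(1-\psi)s_jX_k^T]=o(\epsilon)$. Since $\mathbb E[X_{k,t}\mid\mathcal F_{t-1},M_j]=s_{k,t}$, we conclude that
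$$\mathbb E[X_jX_k^T]=\mathbb E[\psi s_js_k^T]+o(\epsilon).\tag{16}$$

Given $\mathcal A$, the variables $s_j,u_j$ are functions of the Gaussian vector $\xi_j^n$, and $s_k,u_k$ are functions of $\xi_k^n$. By (12), the canonical correlations between these two vectors are at most some $\theta=O(\epsilon/\delta)$. Expand all four functions in Hermite polynomials. By Mehler's formula, components of different degrees are uncorrelated, and components of degree $l$ have correlation at most $\theta^l$. We evaluate (16) degree by degree.

- Degree zero contributes $\mathbb E[\psi\bar s_j\bar s_k^T]=\mathbb E[\psi\ell X_k^T]+O(\epsilon L\sqrt\delta)$, by (11) and (14). This is $o(\epsilon)$ by (15).
- Degrees two and higher contribute $O(\theta^2\delta)=o(\epsilon)$.
- By Gaussian integration by parts, the degree-one component of $s_{j,t}$ is $(e_t-\bar b_{j,t})\xi_j^n$, where $e_t$ is the $t$-th block row of the identity. Integration by parts is valid because, given $\mathcal A$, the function $s_{j,t}$ and its derivatives are bounded.

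The last item and (12) imply
$$\|e_t-\bar b_{j,t}\|^2\le O(1/\delta)\,\mathbb E[\|s_{j,t}\|^2\mid\mathcal A].\tag{17}$$
In particular, $\mathbb E\|\bar b_j\|^2=O(1)$, and likewise for $k$. The row $e_t-\bar b_{j,t}$ is supported on times before $t$. Adding the noise covariance $\epsilon G_{jk}$ to (16) therefore gives
$$\epsilon^{-1}\mathbb E[Y_jY_k^T]=\mathbb E[\psi\,\bar b_jG_{jk}\bar b_k^T]+o(1).\tag{18}$$

It remains to pass from $\bar b$ to $u$. Let $\mathcal B$ be the event that
$$\mathbb E\Big[\big\|(\Sigma_i/(1-\delta))^{1/2}-\sqrt3I\big\|^2\,\Big|\,\mathcal A\Big]\le\sqrt\delta\qquad\text{for }i=j,k.$$
By (11), $\Pr(\mathcal B^c)=O(\sqrt\delta)$. By (14), (17), and the definition of $\psi$,
$$\mathbb E\big[\psi\mathbf 1_{\mathcal B^c}\|\bar b_j\|^2\big]=O\big(L^5\sqrt\delta+\epsilon^2L^2/\delta\big)=o(1).$$
We may thus insert $\mathbf 1_{\mathcal B}$ in (18). On $\mathcal B$, the Cauchy–Schwarz inequality gives
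$$\|\bar b_i-\sqrt3\,\bar u_i\|^2\le\sqrt\delta\;\mathbb E[\|u_i\|^2\mid\mathcal A],$$
and $\mathbb E\|u_i\|^2\le d_i$ by (4). So (18) equals $3\,\mathbb E[\psi\mathbf 1_{\mathcal B}\,\bar u_jG_{jk}\bar u_k^T]+o(1)$.

By Mehler's formula, removing the bars changes this by $O(\theta)=o(1)$. Finally, $\mathbb E\|u_jG_{jk}u_k^T\|^2\le\|G_{jk}\|^2$ by (4). Removing $\psi\mathbf 1_{\mathcal B}$ therefore also costs $o(1)$. This proves (6). ∎

### C. Two rigidity lemmas

The first lemma shows that a vanishing loss forces the response matrices to be asymptotically orthogonal.

**Lemma 1.** *Let $A=U_j$ and $B=U_k$, with $j\ne k$ and $d_j=d_k$, belong to an admissible sequence. Let $H$ be constant and positive definite, and let $q=\sqrt3/2$. If $f:=\tau(AHB^TH)\to0$, then*
$$\|B-\phi_q(A)\|_2\to0,\qquad \|BHB^T-H\|_1\to0 .$$

*Proof.* Put $L_A=q(A+A^T)-q^2I$, and define $L_B$ in the same way. Then
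$$0\preceq(A-qI)^T(A-qI)\preceq R_j-L_A,$$
and likewise for $B$.

The matrix $HL_BH$ is a linear combination of the matrices $FF^T$ with $F\in\{H,HB,H(I+B)\}$, all of which are predictable. So (R2) gives $\tau(R_jHL_BH)=\tau(HL_BH)$. The same holds with the two users exchanged. Together with (R3),
$$\|(A-qI)H(B-qI)^T\|_2^2\le\tau\big((I-L_A)H(I-L_B)H\big)=\tfrac1{16}\|H\|^2+\tfrac32f+o(1).$$
The last equality uses $qr=1/2$, and the fact that the trace of a product of block lower-triangular matrices depends only on their diagonal blocks. In the same way,
$$\tau\big((A-qI)H(B-qI)^TH\big)=f-\tfrac14\|H\|^2+o(1).$$
Hence the matrix
$$\mathcal E=(A-qI)H(B-qI)^T+\tfrac14H=(I-qA)H-(qI-A)HB^T$$
satisfies $\|\mathcal E\|_2^2\le2f+o(1)\to0$.

The matrix $F=(I-qA)^{-1}=\sum_lq^lA^l$ is predictable, and $\|F\|_2$ is bounded by (4). With $\Psi=\phi_q(A)$, we get
$$\|H-\Psi HB^T\|_1=\|F\mathcal E\|_1\to0.\tag{19}$$
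By (1) and (4), both $\Psi H^{1/2}$ and $BH^{1/2}$ have squared norm at most $\operatorname{tr}H$. By (19), their inner product tends to $\operatorname{tr}H$. So $\|\Psi-B\|_2\to0$. The second claim now follows from (19). ∎

**Lemma 2.** *Let $S,T$ be unitaries in a von Neumann algebra with a faithful tracial state $\tau$. Suppose that $\tau(S^lT^{l'})=0$ for all $l,l'\ge0$ that are not both zero. Then*
$$\operatorname{Re}\tau\big(\phi(S)\phi(T)^*\big)\ge0,\qquad \operatorname{Re}\tau\big(\alpha(S)\phi(T)^*\big)\ge f_* .$$
*Equality in either bound implies $S=-T$.*

*Proof.* For $p,s\in(0,1)$, put
$$A=S(1-pS)^{-1},\qquad B=T(1-sT)^{-1},\qquad \kappa=\operatorname{Re}\tau(AB^*).$$
Then $\tau(A)=\tau(B)=\tau(AB)=0$. Since $S$ and $T$ are unitary,
$$(1-p^2)A^*A=1+p(A+A^*),\qquad (1-s^2)BB^*=1+s(B+B^*).$$
Consider
$$Q=(1-pS)^{-1}(S+T)(1-sT)^{-1}=A+B+(p+s)AB .$$
Expanding with these identities gives
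$$(1-p^2)(1-s^2)\,\tau(Q^*Q)=2(1+ps)\big(1+(1+ps)\kappa\big).$$
Thus $\kappa\ge-1/(1+ps)$, and equality implies $S=-T$.

The first quantity in the lemma equals $r^2+(1-r^2)^2\kappa$ with $p=s=r$. The second equals $r^2+r(1-r^2)^2\kappa$ with $p=r^2$ and $s=r$. Substituting $r^2=1/3$ completes the proof. ∎

### D. Proof of Proposition 3

**Part 1.** Take a quantum 3-coloring. Let $\Pi_0,\Pi_1,\Pi_2$ project onto the Fourier basis vectors of $\mathbb C^3$. Replace $p_{v,c}$ by $\sum_sp_{v,c+s}\otimes\Pi_s$, and then replace each complex entry $z$ by $[z]$. The result is a quantum 3-coloring by real symmetric matrices $p_a$, of some size $D$, whose diagonal entries all equal $1/3$.

Define the complex symmetric unitaries
$$W_o=I,\qquad W_a=I-2p_a,\qquad W_{a'}=I+(\zeta-1)p_a .$$
For each tested pair, every diagonal entry of $W_xW_y^*$ equals $\gamma_{xy}$.

Identify $\mathbb C^D$ with the inputs of two real antennas over $D$ channel uses. The map $O_x:v\mapsto W_x\bar v$ is then a real orthogonal involution that anticommutes with $J$.

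Take $\eta=bD$, and let $S$ be the $b\times b$ lower shift. Define
$$T_{(x,1)}=T_{(x,3)}=-T_{(x,2)}=S\otimes O_x,\qquad T_0=-S^2\otimes I .$$
Transmitters 1 and 2 use $T_\mu$ at node $\mu$, and Transmitter 3 uses $-T_\mu$. No two nodes are mixed, so Proposition 1 applies to the split channel as well.

We compute $(UG_wU^T)_{tt}$ from (2), omitting the weights. For $t$ in the $i$-th group of $D$ channel uses, the following values hold up to an error that tends to zero as $i\to\infty$.

- The blocks coming from $G_{13}$, $G_{23}$, and $\Gamma_1$ are multiples of $\sum_l(-1)^lh_l^2=0$.
- Each block coming from $\Gamma_2$ equals $f_*I$.
- The block coming from $[z_l]$ in $\Gamma_3$ is a diagonal block of $\frac12([z_l]+O_x[z_l]O_y)$. It equals $\frac12[z_l+\bar z_l\gamma_{xy}]$, whose squared norm is $\frac12|\gamma_{xy}-\zeta_l|^2$.

For every complex $g$,
$$\frac12\sum_{l=1}^3|g-\zeta_l|^2=\frac32\big(|g-\gamma_{xy}|^2+1-|\gamma_{xy}|^2\big).\tag{20}$$
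Each block occurs twice in the symmetric matrix. Hence $\frac1{4\eta}\sum_t\|(UG_wU^T)_{tt}\|^2\to\Delta_w$ as $b\to\infty$. Proposition 1 gives the claim.

**Part 2.** Define the following continuous functions on $\mathcal Q$:
$$E_0=\|\Phi_{13}(I)\|^2+\|\Phi_{23}(\Lambda)\|^2,\qquad E_i=\|\Phi_{12}(\Gamma_i)\|^2\quad(i=1,2,3).$$
We impose conditions on them one after another.

*Step 1: Suppose $E_0=0$.* Apply Lemma 1 with $A=U_3$, once with $(B,H)=(U_1,I)$ and once with $(B,H)=(U_2,\Lambda)$. This gives
$$\|U_1-U_2\|_2\to0,\qquad \|U_1U_1^T-I\|_1\to0,\qquad \|U_2\Lambda U_2^T-\Lambda\|_1\to0 .$$
Let $O$ be an orthogonal polar factor of $U_1$. Since $(s-1)^2\le|s^2-1|$ for $s\ge0$, we have $\|U_1-O\|_2\to0$.

In fact, $\|U_1^l-O^l\|_2\to0$ for every $l$. By induction, convergence holds in $\|\cdot\|_1$, so the inner product of $U_1^l$ and $O^l$ tends to $\|O^l\|_2^2$. The claim follows because $\|U_1^l\|_2\le\|O^l\|_2$ by (4).

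We now pass to a limit algebra. Let $\mathcal M$ be the tracial ultraproduct of the algebras of bounded random complex $n\times n$ matrices. Its elements are uniformly bounded sequences, modulo those whose norm $\|\cdot\|_2$ tends to zero along a fixed free ultrafilter. On matrices over $\mathcal M$, the map $\operatorname{av}$ becomes the entrywise trace. Let $\tau_2$ be the normalized trace on $M_2(\mathcal M)$.

The sequence $O$ defines a unitary matrix $U$ over $\mathcal M$, and $\Phi_{12}(H)=\operatorname{av}(UHU^*)$. Since $U$ commutes with $\Lambda$, it is block diagonal:
$$U=\bigoplus_\mu U_\mu,\qquad U_\mu\in M_2(\mathcal M).$$
The map $\Phi_{12}$ therefore acts on each block separately. The $\Gamma_i$ have disjoint supports, so
$$\|\Phi_{12}(w_1\Gamma_1+w_2\Gamma_2+\Gamma_3)\|^2=w_1^2E_1+w_2^2E_2+E_3.\tag{21}$$

Triangularity of $U_1$ gives $\operatorname{av}(U^lHU^{l'})=r^{l+l'}H$ for $l,l'\ge0$. Put $T_\mu=\phi(U_\mu)$. This is a unitary, and $U_\mu=\phi(T_\mu)$ because $\phi$ is an involution. Since $\phi(r)=0$, expansion in power series gives, for all constant $2\times2$ matrices $H$,
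$$\operatorname{av}(T_\mu^lHT_\nu^{l'})=0\qquad(l,l'\ge0,\ l+l'>0).\tag{22}$$
This is the hypothesis of Lemma 2 in each application below.

*Step 2: Suppose also $E_1=0$.* Apply the first bound of Lemma 2 to the three blocks of $\Gamma_1$ that belong to $x$. For the third block, take $T=JT_{(x,1)}J^{-1}$. Equality holds in each case, so
$$T_x:=T_{(x,1)}=-T_{(x,2)}=T_{(x,3)},\qquad T_xJ=-JT_x.\tag{23}$$

The two blocks of $\Gamma_2$ that belong to $x$ contribute at least $2(f_+^2+f_-^2)$ to $E_2$, where $f_\pm=\tau_2(\phi(\pm T_x)\phi(T_0)^*)$ are real. By Lemma 2,
$$\tfrac12(f_++f_-)=\tau_2\big(\alpha(T_x^2)\phi(T_0)^*\big)\ge f_*>0 .$$
Therefore $E_2\ge E_2^*$, and equality implies
$$T_x^2=\Theta:=-T_0\qquad\text{for all }x.\tag{24}$$

*Step 3: Suppose also $E_2=E_2^*$.* By (23) and (24), $\Theta$ commutes with $J$ and with every $T_x$. Let $e=(I-iJ)/2$. This is a rank-one projection, and $e[z]=ze$.

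The elements $W_x=eT_xT_o^*$ are unitaries of the algebra $eM_2(\mathcal M)e\cong\mathcal M$. They commute with $\Theta$. By (22) and (2),
$$2\tau_2\big(e|\alpha(\Theta)|^2\big)=2\tau_2\big(e|\beta(\Theta)|^2\big)=\tfrac12 .$$
Since $\beta$ has no zero on the unit circle,
$$\omega(W)=4\tau_2\big(|\beta(\Theta)|^2W\big)$$
is a faithful tracial state on the von Neumann algebra generated by the $W_x$. Put $g_{xy}=\omega(W_xW_y^*)$.

Consider the real block $Q=\operatorname{av}(U_{(x,l)}[z_l]U_{(y,l)}^*)$ of $\Phi_{12}(\Gamma_3)$. We have $U_{(x,l)}=\alpha(\Theta)\pm\beta(\Theta)T_x$, with the same sign for $x$ and $y$. In the product, the terms that contain exactly one of $T_x,T_y^*$ anticommute with $J$. They have zero trace against $e$. Thus
$$\operatorname{tr}(eQ)=\tfrac12(z_l+\bar z_lg_{xy}),\qquad \|Q\|^2\ge2|\operatorname{tr}(eQ)|^2=\tfrac12|g_{xy}-\zeta_l|^2 .$$
By (20), $E_3\ge E_3^*$. Equality implies $g_{xy}=\gamma_{xy}$ for every tested pair.

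*Step 4: Equality is impossible.* Suppose $E_3=E_3^*$. We recover projections from linear relations among unitaries, a device used for unitary correlation matrices in [16].

The Gram matrix of $W_o=e$, $W_a$, $W_{a'}$ under $\omega$ equals that of the vectors $(1,1,1)$, $(1,1,-1)$, $(1,1,\zeta)$ under the uniform measure. As $\omega$ is faithful, the linear relation among these vectors carries over:
$$2W_{a'}=(1+\zeta)e+(1-\zeta)W_a .$$
Each spectral value $\lambda$ of $W_a$ therefore satisfies
$$|\lambda|=1,\qquad |1+\zeta+(1-\zeta)\lambda|=2 .$$
These are two distinct circles through $\pm1$, so $\lambda=\pm1$. Hence $p_a=(e-W_a)/2$ is a projection, and $\omega(p_a)=1/3$.

For exclusive labels, $\omega(W_aW_b)=-1/3$ gives $\omega(p_ap_b)=0$, and so $p_ap_b=0$. The three projections at a vertex are thus mutually orthogonal. Their sum has trace one, so it equals $e$. We have obtained measurements in $\mathcal M$ with defect zero.

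Each measurement in a tracial ultraproduct lifts to measurements in the approximating algebras. This gives random matrix measurements whose expected defect tends to zero along the ultrafilter. Choosing realizations shows that $\operatorname{def}(\mathcal G)=0$, contrary to the hypothesis. Therefore $E_3>E_3^*$ under the assumptions of Step 3.

*Step 5: Choice of the weights.* Let $f\ge0$ and $g$ be continuous on a compact set, with $g>0$ wherever $f=0$. Then $w^2f+g>0$ on the whole set for all large $w$. We use this fact three times.

By Steps 2–4, some $w_2$ makes $w_2^2(E_2-E_2^*)+E_3-E_3^*$ positive on $\{E_0=E_1=0\}$. By (21), some $w_1$ then makes
$$\|\Phi_{12}(w_1\Gamma_1+w_2\Gamma_2+\Gamma_3)\|^2-w_2^2E_2^*-E_3^*$$
positive on $\{E_0=0\}$. Finally, for some $w_0$, adding $w_0^2E_0$ makes this expression positive on all of $\mathcal Q$. Dividing by $2\sigma^2$ and minimizing over $\mathcal Q$ gives $\Delta(G_w)>\Delta_w$. ∎

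### E. Proof of Theorem 1

Suppose that $F$ is upper semicomputable. We may take $\epsilon_0$ to be rational and at most $1/4$.

Given a Turing machine, construct the graph of Fact 1. For every $w$ and every rational $\epsilon\in(0,\epsilon_0]$, form the channel with $N=I+\epsilon G_w$ and $P=2m$. In case (b), split its transmitters into two-antenna transmitters. Splitting cannot increase $C^{\rm fb}$ or $C^{\rm lin}$.

Run the algorithm for $F$ on all these channels in an interleaved fashion. Stop as soon as a listed upper bound is verified to be strictly below the computable number
$$\bar C-\Delta_w\epsilon^2-c_0m\epsilon^3.\tag{25}$$

If the machine halts, Part 1 of Proposition 3 shows that $F$ is never below (25). The search then runs forever.

If the machine does not halt, Part 2 gives a $w$ with $\Delta(G_w)>\Delta_w$. By Proposition 2, $C^{\rm fb}$ is strictly below (25) for all sufficiently small $\epsilon$. So is $F$, and the search stops.

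The non-halting machines would thus be recursively enumerable, which is false. ∎
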